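# The Share of Converted Lightpaths Missed by Path Packing Bounds with Several Wavelengths per Column

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the path packing bound for minimum converter wavelength assignment can be improved by letting each column describe $r$ of the $W$ wavelengths instead of one. All fibers are assumed to offer the same spectrum. Write $W=qr+m$ with $0\le m<r$. For $1\le r\le W-2$, we prove that, over all instances on which the bound is zero, the supremum of the share of lightpaths that must be converted is exactly $(1-r/W)^q(1-m/W)$. The number of converters per lightpath on such instances is unbounded. For $r=W-1$, the optimum is at most $2-2/W$ times the bound, and stars attain this ratio if $W=3$ or $W\ge6$. The main tool is an extension of Kleitman's theorem on unions of intersecting families to words with blanks.

**Keywords:** Optical Networks, Wavelength Assignment, Column Generation, Intersecting Families

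## 1 Introduction

Once the lightpaths of an optical network have been routed, each of them needs a wavelength on each of its links. Every change of wavelength along a lightpath costs a converter. Minimizing the number of converters is hard, so heuristic solutions are compared with lower bounds.

Koster and Zymolka [13] obtained such a bound by adapting the stable set formulation of vertex coloring due to Mehrotra and Trick [14]. A column of their linear program is a *path packing*, that is, the content of one wavelength. The bound proved several of their heuristic solutions optimal. They also used Kneser graphs to show that it can be zero although a converter is needed.

The weakness of the bound is that the columns of a fractional solution need not fit together. A natural remedy is to price $r$ wavelengths at once and to admit only those columns that are part of a feasible assignment. The master problem still has just one row per lightpath and link, plus a row for the spectrum. The resulting bounds $z_1\le\dots\le z_W$ lead from the path packing bound to the integer optimum.

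In this paper, we determine what this remedy achieves in the worst case, for uniform spectra. With $W=qr+m$ and $0\le m<r$, let

$$\rho(r,W)=\Big(1-\frac rW\Big)^{q}\Big(1-\frac mW\Big).$$

If $z_r=0$, some assignment converts at most a share $\rho(r,W)$ of the lightpaths (Theorem 1). Our main result is that this constant is best possible for all $1\le r\le W-2$ and every number of fibers per link (Theorem 3). Even columns that describe half of the spectrum can thus miss the conversion of nearly a quarter of all lightpaths. For single-fiber networks, we also determine how parallel lightpaths change the constant of the original bound (Theorem 4). Finally, for $W=3$ and $W\ge6$, no choice $r<W$ is exact, even on stars (Theorem 5).

The upper bound uses standard independent rounding, cf. [7]. The matching examples require a bound on unions of intersecting families. For $r=1$, these are families of sets, and Kleitman's correlation argument [12] suffices; finer results on colorable subgraphs of Kneser graphs can be found in [6, 17]. For $r\ge2$, they are families of signed sets, for which the size of a single intersecting family is known [2, 4]. To our knowledge, the sharp bound for unions (Theorem 2) is new. Its proof applies Kleitman's argument conditionally and then uses the compressions of [8, 9].

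## 2 Problem Description

We follow the notation of [13]. The network is an undirected graph with link set $L$. Link $\ell$ has $\kappa_\ell\ge1$ fibers, each offering the wavelengths $[W]=\{1,\dots,W\}$, where $W\ge2$. The multi-set of lightpaths is $\mathcal P$, and $L(p)$ is the set of links of $p$. The set of distinct routes is $\mathcal P_1$, and route $p$ carries $d_p$ lightpaths. At most $\kappa_\ell W$ lightpaths use link $\ell$.

An *assignment* gives a wavelength to every pair $(p,\ell)$ with $p\in\mathcal P$ and $\ell\in L(p)$, using each wavelength at most $\kappa_\ell$ times on $\ell$. A converter is needed wherever two consecutive links of a lightpath receive different wavelengths. Let $z_P$ be the minimum number of converters. A lightpath with at least one converter is called *converted*, and $c_P$ denotes the minimum number of converted lightpaths. Clearly $c_P\le z_P$.

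## 3 Mathematical Formulations

### 3.1 Path Packing Formulation

A path packing $\phi$ is a multi-set of subpaths of routes that uses each link $\ell$ at most $\kappa_\ell$ times. Let $t^s_\phi$ be the multiplicity of subpath $s$ in $\phi$. The bound of [13] is

$$
\begin{aligned}
z_P^*=\min\ &\sum_{p\in\mathcal P_1}\sum_{s\subseteq p}y_p^s-|\mathcal P|\\
\text{s.t. }&\sum_{s\subseteq p:\ \ell\in L(s)}y^s_p=d_p&&\forall p\in\mathcal P_1,\ \ell\in L(p),\\
&\sum_\phi t_\phi^sx_\phi=\sum_{p\supseteq s}y_p^s&&\forall s,\\
&\sum_\phi x_\phi\le W,\qquad x,y\ge0 .
\end{aligned}\tag{1}
$$

By adding the empty packing, we may always assume $\sum_\phi x_\phi=W$.

### 3.2 Columns with Several Wavelengths

For $1\le r\le W$, an *$r$-packing* $\psi$ gives wavelengths from $[r]$ to some of the pairs $(p,\ell)$, $p\in\mathcal P$. On every link $\ell$, it must use each wavelength at most $\kappa_\ell$ times and leave at most $\kappa_\ell(W-r)$ pairs unassigned. The $r$-packings are therefore exactly the restrictions of assignments to the first $r$ wavelengths.

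A *piece* of $\psi$ is a maximal subpath of a lightpath whose links all receive the same wavelength. With $|\psi|$ denoting the number of pieces, we define

$$
\begin{aligned}
z_r=\min\ &\sum_\psi|\psi|\,x_\psi-|\mathcal P|\\
\text{s.t. }&\sum_{\psi\text{ assigns }(p,\ell)}x_\psi=1&&\forall p\in\mathcal P,\ \ell\in L(p),\\
&\sum_\psi x_\psi=W/r,\qquad x\ge0 .
\end{aligned}\tag{2}
$$

After scaling by $r/W$, a solution of (2) is a random $r$-packing that assigns every pair with probability $r/W$.

Call an end of a piece *inner* if it lies at an intermediate node of its lightpath, and let $e(\psi)$ be the number of inner ends. In any solution of (2), the other ends have total weight $2|\mathcal P|$. The objective therefore equals

$$\frac{W}{2r}\,\mathbb E\,e(\psi).\tag{3}$$

### 3.3 Comparison

**Lemma 1** *We have $z_P^*\le z_1\le\dots\le z_W=z_P$ and $z_P\le(2-2/W)\,z_{W-1}$. If $\kappa_\ell=1$ for all $\ell$, then $z_1=z_P^*$.*

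**Proof:** The pieces of a 1-packing form a path packing, which gives $z_P^*\le z_1$. Deleting a uniformly random wavelength from a random $r$-packing and renumbering yields a random $(r-1)$-packing. Both the assignment probabilities and $\mathbb E\,e(\psi)$ are multiplied by $(r-1)/r$, so $z_{r-1}\le z_r$ by (3). A $W$-packing is an assignment with $e(\psi)/2$ converters, so $z_W=z_P$.

Complete a $(W-1)$-packing $\psi$ by giving wavelength $W$ to all unassigned pairs. Each converter accounts for at least one inner end of $\psi$. Hence $z_P\le e(\psi)$, and (3) gives $z_P\le(2-2/W)z_{W-1}$.

Finally, let all $\kappa_\ell=1$ and let $(x,y)$ be optimal for (1). In each packing, attribute each subpath $s$ to a random lightpath, choosing a given lightpath on route $p$ with probability $y_p^s/(d_p\sum_{p'}y^s_{p'})$. Every pair is then assigned with total weight one. A link with $W$ lightpaths is used by every packing of positive weight, so at most $W-1$ pairs remain unassigned on any link. This is a solution of (2) for $r=1$ of value at most $z_P^*$. □

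For smaller $r$, rounding gives an additive guarantee.

**Theorem 1** *For $1\le r\le W$ and $\rho=\rho(r,W)$, every instance satisfies $c_P\le\rho\,|\mathcal P|+(1-\rho)\,z_r$.*

**Proof:** Take an optimal solution of (2). Let $\theta_p\in[0,1]$ be the total weight of the columns in which all of lightpath $p$ is one piece. The pieces of $p$ containing its first link have weight 1. Those containing its last link but not its first have weight $1-\theta_p$. Thus $\sum_p(1-\theta_p)\le z_r$.

Draw $q+1$ independent $r$-packings. Keep all wavelengths of the first $q$ and $m$ uniformly random wavelengths of the last, and rename the kept wavelengths $1,\dots,W$. If all of a lightpath is one piece in a kept wavelength, give it one such wavelength. The other lightpaths can be placed link by link on the free channels.

Lightpath $p$ is converted with probability at most $(1-\theta_pr/W)^q(1-\theta_pm/W)$. As a product of nonnegative nonincreasing affine functions, this is convex in $\theta_p$. It is therefore at most $\rho+(1-\rho)(1-\theta_p)$. Summing over $p$ proves the claim. □

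## 4 Unions of Intersecting Families

To show that Theorem 1 is tight, we identify a lightpath with the list of wavelengths that it receives in $n$ columns. A *word* is an element of $\{0,1,\dots,r\}^n$, where the letter 0 is called *blank*. Words $v,w$ *meet* if $v_j=w_j\ne0$ for some $j$. A family of words is *intersecting* if any two members, equal or not, meet. The same term is used for families of sets.

An *up-set* is a family of subsets of $[n]$ closed under taking supersets. The measure $\mu_\tau$ selects each element independently with probability $\tau$. We need two known results.

* **Harris' inequality** [11]. Nondecreasing real functions $f,g$ of independent 0/1 variables satisfy $\mathbb E fg\ge\mathbb Ef\,\mathbb Eg$. In particular, a $\mu_\tau$-random set lies in none of the up-sets $\mathcal A_1,\dots,\mathcal A_k$ with probability at least $\prod_i(1-\mu_\tau(\mathcal A_i))$.
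* **The biased Erdős–Ko–Rado theorem** [1, 10]. If $\mathcal A$ is an intersecting family of sets and $\tau\le1/2$, then $\mu_\tau(\mathcal A)\le\tau$.

Fix $\tau>0$ with $\alpha:=r\tau<1$. Choose $y\in[r]^n$ uniformly and, independently, $S\subseteq[n]$ according to $\mu_\alpha$. Let $y_S$ agree with $y$ on $S$ and be blank elsewhere. The letters of $y_S$ are independent, and each non-blank letter has probability $\tau$.

Put $T=\{j:y_j=1\}$, so that $T\cap S$ has distribution $\mu_\tau$. For a family $F$ of words and a family $\mathcal A$ of sets, define

$$a_F(y)=\Pr_S[\,y_S\in F\,],\qquad a_{\mathcal A}(T)=\Pr_S[\,T\cap S\in\mathcal A\,].$$

### 4.1 Compression

The operations in the next proof are classical [8, 9]. What we need is that they control every convex nondecreasing function of $a_F$, and not only its mean.

**Lemma 2** *Let $F$ be an intersecting family of words, and let $g$ be convex and nondecreasing on $[0,1]$. There is an intersecting up-set $\mathcal A$ such that $\mathbb E\,g(a_F(y))\le\mathbb E\,g(a_{\mathcal A}(T))$ and*

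$$\text{every }A\in\mathcal A\text{ satisfies }|A\cap[2l-1]|\ge l\text{ for some }l\ge1.\tag{4}$$

**Proof:** We use the following sorting principle twice. Consider a weighted average of 0/1 vectors, and replace each vector by its nonincreasing rearrangement. The new average has the same sum, and its first $k$ entries sum to at least as much as any $k$ entries of the old one. It therefore majorizes the old average, and the sum of $g$ over the entries does not decrease.

*Step 1: letters.* Fix a position $j$. For each word $v'$ on the other positions, let $C(v')$ be the set of non-blank letters that extend $v'$ to a member of $F$. Replace $C(v')$ by $\{1,\dots,|C(v')|\}$, and keep the members that are blank at $j$.

The family remains intersecting. Indeed, suppose that $v'$ and $w'$ both have extensions in $F$ but do not meet. Then each has exactly one extension, by the same non-blank letter, and this letter becomes 1 in both.

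Now fix $y$ outside $j$. For each $S$, consider the vector of indicators of $y_S\in F$, indexed by $y_j\in[r]$. If $j\notin S$, it is constant and unchanged. If $j\in S$, it gets sorted. By the sorting principle, $\mathbb E\,g(a_F(y))$ does not decrease.

Every change lowers the sum of all letters in the family. After finitely many steps, $F$ is thus closed under replacing a non-blank letter by 1. Let $\mathcal A$ consist of the sets $\{j:w_j=1\}$ with $w\in F$. Then $a_F(y)\le a_{\mathcal A}(T)$.

Moreover, $\mathcal A$ is intersecting. Suppose that $v,w\in F$ have no 1 in a common position. Replacing $v_j$ by 1 wherever $v_j=w_j\ge2$ gives a member of $F$ that does not meet $w$, a contradiction.

*Step 2: positions.* For $i<j$, the usual shift replaces $j$ by $i$ in every member of $\mathcal A$ that contains $j$ but not $i$, unless the resulting set is already present. It preserves the intersecting property [8].

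If $T$ contains both or neither of $i,j$, then $a_{\mathcal A}(T)$ is unchanged. The other sets $T$ form equally likely pairs $T'\cup\{i\}$, $T'\cup\{j\}$. For $h\in\{i,j\}$,

$$a_{\mathcal A}(T'\cup\{h\})=(1-\alpha)\Pr_S[\,T'\cap S\in\mathcal A\,]+\alpha\Pr_S[\,(T'\cap S)\cup\{h\}\in\mathcal A\,].$$

For every $B\subseteq T'$, the shift sorts the two indicators of $B\cup\{i\}\in\mathcal A$ and $B\cup\{j\}\in\mathcal A$. Hence $\mathbb E\,g(a_{\mathcal A}(T))$ does not decrease.

Shift until nothing changes. If a member of size $k$ violated (4), its $l$-th smallest element would be at least $2l$ for all $l\le k$. The disjoint sets $\{2,4,\dots,2k\}$ and $\{1,3,\dots,2k-1\}$ would then both be members. So (4) holds. Adding all supersets preserves (4) and the intersecting property, and does not decrease $a_{\mathcal A}$. □

### 4.2 More than Half of the Spectrum

If $\alpha\le1/2$, the biased Erdős–Ko–Rado theorem gives $a_F(y)\le\alpha$ for every $y$. For larger $\alpha$, this fails. The next lemma shows that any excess over $\alpha$ is paid for by a loss in total measure. Let

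$$g_\alpha(a)=a+\frac{\alpha}{1-\alpha}\max\{a-\alpha,0\}.$$

**Lemma 3** *Put $b=(1-\tau)/\tau$, and suppose that*

$$(1-\tau)^4\ge\tau\qquad\text{and}\qquad b^{3/2}\ge b+r.\tag{5}$$

*Then every intersecting family $F$ of words satisfies $\mathbb E\,g_\alpha(a_F(y))\le\tau$.*

**Proof:** Take $\mathcal A$ from Lemma 2 with $g=g_\alpha$. On the ground set $\{2,\dots,n\}$, define

$$\mathcal A_0=\{A:A\in\mathcal A\},\quad\mathcal A_1=\{A:A\cup\{1\}\in\mathcal A\},\quad\beta=\mu_\tau(\mathcal A_0),\quad\delta=1-\mu_\tau(\mathcal A_1).$$

Let $a_0(T)=\Pr_S[(T\cap S)\setminus\{1\}\in\mathcal A_0]$. Conditioning on whether $1\in S$ gives $a_{\mathcal A}\le\alpha+(1-\alpha)a_0$. Thus $g_\alpha(a_{\mathcal A})\le a_{\mathcal A}+\alpha a_0$, and

$$\mathbb E\,g_\alpha(a_{\mathcal A}(T))\le\tau(1-\delta)+(1-\tau)\beta+\alpha\beta=\tau-\tau\big(\delta-(b+r)\beta\big).$$

It remains to prove $\delta\ge(b+r)\beta$.

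Read a set on $\{2,\dots,n\}$ as a walk from height 0 that moves up at elements and down at non-elements. By (4), the walk of each member of $\mathcal A_0$ reaches height 2. A random walk that moves up with probability $\tau<1/2$ does so with probability at most $b^{-2}$. Hence $\beta\le b^{-2}$.

Since $\mathcal A$ is intersecting, the complement of a member of $\mathcal A_0$ is not in $\mathcal A_1$. This gives $\delta\ge\mu_{1-\tau}(\mathcal A_0)$.

The intersection of four independent $\mu_{1-\tau}$-random sets is $\mu_{(1-\tau)^4}$-random. It lies in the up-set $\mathcal A_0$ only if all four sets do. By (5),

$$\beta\le\mu_{(1-\tau)^4}(\mathcal A_0)\le\mu_{1-\tau}(\mathcal A_0)^4\le\delta^4 .$$

Altogether, $\delta\ge\beta^{1/4}\ge b^{3/2}\beta\ge(b+r)\beta$. □

### 4.3 The Union Theorem

**Theorem 2** *Let $1\le r\le W-2$ and $W=qr+m$ with $0\le m<r$. There is $\tau_0\in(1/W,1/r)$ such that, for all $\tau\in[1/W,\tau_0]$, all $n$, and all intersecting families $F_1,\dots,F_W$ of words,*

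$$\Pr[\,y_S\notin F_1\cup\dots\cup F_W\,]\ \ge\ (1-r\tau)^q(1-m\tau).$$

For $n>q$, equality holds for the families $\{w:w_j=c\}$, taking all $r$ non-blank letters $c$ at $q$ positions and $m$ of them at one further position.

**Proof:** We may assume that each $F_i$ is closed under replacing blanks by other letters, since taking this closure keeps it intersecting. For fixed $y$, the family $\{S:y_S\in F_i\}$ is then an intersecting up-set of $\mu_\alpha$-measure $a_i:=a_{F_i}(y)$. By Harris' inequality, the probability in question is at least

$$\mathbb E_y\prod_{i=1}^W(1-a_i).\tag{6}$$

Let $f$ be the piecewise linear function on $[0,\infty)$ that interpolates the values $f(k)=(1-\alpha)^k$ at the integers. It is convex and decreasing, and $f(W/r)=(1-r\tau)^q(1-m\tau)$. We claim that

$$\prod_i(1-a_i)\ge f\Big(\sum_ia_i/\alpha\Big)\qquad\text{if all }a_i\le\alpha.\tag{7}$$

Indeed, fix $\sum_ia_i$. On this slice of $[0,\alpha]^W$, the concave function $\sum_i\log(1-a_i)$ attains its minimum at a vertex. There, at most one coordinate lies outside $\{0,\alpha\}$, and (7) is an equality.

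*Case 1: $r<W/2$.* Take $\tau_0=1/(2r)$. Then $\alpha\le1/2$, so all $a_i\le\alpha$. Lemma 2 with $g(a)=a$ and the biased Erdős–Ko–Rado theorem give $\mathbb E\,a_i\le\tau$. By (7) and Jensen's inequality, (6) is at least $f(W\tau/\alpha)=f(W/r)$.

*Case 2: $r\ge W/2$.* Here $W\ge4$. At $\tau=1/W$, we have $(1-\tau)^4\ge(3/4)^4>\tau$. We also have $b=W-1\ge3$, which implies $b^{3/2}>2b-1\ge b+r$. By continuity, we can choose $\tau_0$ such that (5) holds on $[1/W,\tau_0]$.

We show that, for all $a_1,\dots,a_W\in[0,1]$,

$$\prod_i(1-a_i)\ge(1-\alpha)\Big(1+\alpha-\sum_ig_\alpha(a_i)\Big).\tag{8}$$

If all $a_i\le\alpha$, this follows from (7), because $f$ lies above the line that extends its piece on $[1,2]$. Otherwise, say $a_1>\alpha$. Then

$$\prod_i(1-a_i)\ge(1-a_1)\Big(1-\sum_{i>1}a_i\Big)\ge(1-a_1)-(1-\alpha)\sum_{i>1}g_\alpha(a_i).$$

Since $1-a_1=(1-\alpha)(1+\alpha-g_\alpha(a_1))$, this is (8).

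By (8) and Lemma 3, (6) is at least $(1-\alpha)(1+\alpha-W\tau)$. This equals $f(W/r)$, as $1\le W/r\le2$. □

## 5 Worst-Case Instances

### 5.1 Instance Generation

Let $1\le r\le W-2$ and $\kappa\ge1$. Take a large multiple $n$ of $W$, and let $X$ be the set of words with exactly $rn/W$ non-blank letters. There is one lightpath for each word in $X$.

The network is a variant of the construction in [13]. It is a chain of stages, all of which are traversed by every lightpath. There is one stage for each set $E\subseteq X$ of $\kappa+1$ words that contains two words that do not meet. A stage consists of parallel two-link paths. One of them is shared by the lightpaths in $E$, and each other lightpath has its own. Every link has $\kappa$ fibers. The whole chain may be repeated several times in series.

**Theorem 3** *Let $1\le r\le W-2$, $\kappa\ge1$, and $\varepsilon,M>0$. There is an instance with $\kappa$ fibers on every link such that*

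$$z_r=0,\qquad c_P\ge(\rho(r,W)-\varepsilon)\,|\mathcal P|,\qquad z_P\ge M\,|\mathcal P|.$$

*Hence the supremum of $c_P/|\mathcal P|$ over the instances with $z_r=0$ is exactly $\rho(r,W)$.*

**Proof:** Write $\rho=\rho(r,W)$ and assume $\varepsilon<\rho$. For $j\in[n]$, let $\psi_j$ give wavelength $w_j$ to the whole lightpath $w$ whenever $w_j\ne0$.

Each set $E$ contains two words that do not meet, so $\psi_j$ uses no wavelength more than $\kappa$ times on a link. At most $\kappa+1\le\kappa(W-r)$ pairs per link are unassigned. Thus $\psi_j$ is an $r$-packing without inner ends. For uniformly random $j$, each pair is assigned with probability $r/W$. Therefore $z_r=0$.

Next we transfer Theorem 2 to $X$ by a standard coupling, cf. [10]. Choose $\tau\in(1/W,\tau_0]$ with $(1-r\tau)^q(1-m\tau)\ge\rho-\varepsilon/3$. Choose $n$ so large that $\kappa W\le\varepsilon|X|/3$ and that $y_S$ has at least $rn/W$ non-blank letters with probability at least $1-\varepsilon/3$. On that event, keeping a uniformly random set of $rn/W$ non-blank letters gives a uniformly random word of $X$.

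Suppose that $W$ intersecting subfamilies of $X$ miss a share $u$ of $X$. Close them under replacing blanks by other letters. By the coupling, the enlarged families miss $y_S$ with probability at most $u+\varepsilon/3$. Theorem 2 gives $u\ge\rho-2\varepsilon/3$.

Now consider any assignment and one copy of the chain. Let $F_\lambda$ be the set of lightpaths that use wavelength $\lambda$ throughout this copy. If $|F_\lambda|>\kappa$, then $F_\lambda$ is intersecting, since otherwise it would contain one of the sets $E$. The remaining $F_\lambda$ contain at most $\kappa W$ lightpaths in total. So at least $(\rho-\varepsilon)|X|$ lightpaths have a converter in the interior of this copy.

With $\lceil M/(\rho-\varepsilon)\rceil$ copies, both inequalities follow. The last statement follows together with Theorem 1. □

### 5.2 Parallel Lightpaths

Formulation (1) is designed for routes that carry several lightpaths. On single-fiber networks, such multiplicities improve its worst case. Let $B_d$ be binomially distributed with parameters $W$ and $d/W$, and put

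$$\sigma(d,W)=\mathbb E\max\{1-B_d/d,\,0\}.$$

Then $\sigma(1,W)=\rho(1,W)$, and $\sigma(d,W)\le1/(2\sqrt d)$ by the Cauchy–Schwarz inequality.

**Theorem 4** *Let $1\le d<W/2$. Over the single-fiber instances with $z_P^*=0$ and $d_p\ge d$ for all routes, the supremum of $c_P/|\mathcal P|$ is $\sigma(d,W)$. It remains the same if $z_r=0$ is required for a given $r\le\min\{d,W-2d\}$.*

**Proof:** If $z_P^*=0$, an optimal solution of (1) has $y_p^p=d_p$ and uses no other $y$-variables. Draw $W$ independent packings from the distribution $x/W$, one for each wavelength. The number of packings containing route $p$ is distributed as $B_{d_p}$. We can therefore leave all but an expected share $\sigma(d_p,W)$ of its lightpaths unconverted.

Keeping each success of $B_{d_p}$ with probability $d/d_p$ produces $B_d$, with $\mathbb E[B_d/d\mid B_{d_p}]=B_{d_p}/d_p$. Jensen's inequality gives $\sigma(d_p,W)\le\sigma(d,W)$, which proves the upper bound.

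For the lower bound, take one route with $d$ lightpaths for each subset of $[n]$ of size $dn/W$. Build the chain of Section 5.1 with $\kappa=1$, so that two routes share a link exactly if their sets are disjoint.

Choose $j\in[n]$ uniformly. On each route containing $j$, give the wavelengths $1,\dots,r$ to $r$ uniformly chosen lightpaths. Each pair is assigned with probability $(d/W)(r/d)=r/W$, and at most $2d\le W-r$ pairs per link are unassigned. Hence $z_P^*=z_r=0$.

Given an assignment, let $\mathcal A_\lambda$ be the up-set generated by the routes with an unconverted lightpath of wavelength $\lambda$. It is intersecting. Let $I_\lambda$ be its indicator, and let $h(t)=\max\{1-t/d,0\}$. On route $A$, at least a share $h(\sum_\lambda I_\lambda(A))$ of the lightpaths is converted.

Fix $\tau\in(d/W,1/2)$. By the coupling in the proof of Theorem 3, the overall converted share is at least $\mathbb E_{\mu_\tau}h(\sum_\lambda I_\lambda)-o(1)$ as $n\to\infty$.

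We replace the indicators one at a time by independent 0/1 variables with the same means. Let $I$ be the next indicator and $Y$ the sum of the other terms. Since $h$ is convex, $D=h(Y+1)-h(Y)$ is a nondecreasing function of the underlying variables. Harris' inequality gives

$$\mathbb E\,h(Y+I)=\mathbb E\,h(Y)+\mathbb E[ID]\ge\mathbb E\,h(Y)+\mathbb EI\,\mathbb ED.$$

So no replacement increases the expectation. All means are at most $\tau$, and $h$ is nonincreasing. The converted share is thus at least $\mathbb E\,h(B)-o(1)$, where $B$ is binomial with parameters $W$ and $\tau$. Let $n\to\infty$ and then $\tau\to d/W$. □

### 5.3 Star Networks

The instances above are large, but the failure at $r=W-2$ already occurs on a star with ten links. We use the Petersen graph with added perfect matchings, a classical source of regular multigraphs whose chromatic index exceeds their degree [15, 16].

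The Petersen graph has exactly six perfect matchings $M_1,\dots,M_6$. Its edges can be named $e_{ij}$, $1\le i<j\le6$, so that $e_{ij}$ lies exactly in $M_i$ and $M_j$. Deleting any $M_h$ leaves two 5-cycles.

Choose nonnegative integers $a_1,\dots,a_6\le(W-2)/4$ with sum $W-3$. This is possible if $6\lfloor(W-2)/4\rfloor\ge W-3$, which holds for $W=3$ and all $W\ge6$. Identify the ten vertices with the links of a single-fiber star, and route $1+a_i+a_j$ lightpaths over the two links of $e_{ij}$. Every link then carries $W$ lightpaths.

**Theorem 5** *Let $W=3$ or $W\ge6$, and let $t\ge1$. There is a single-fiber star instance with $10t$ links such that*

$$z_{W-2}=0,\qquad z_{W-1}=\frac{tW}{W-1},\qquad z_P=2t.$$

*In particular, the factor $2-2/W$ in Lemma 1 is attained for these $W$.*

**Proof:** All three values add up over link-disjoint copies of an instance, so let $t=1$.

Without converters, every wavelength would form a perfect matching. If $M_i$ is used $k_i$ times, then $k_i+k_j=1+a_i+a_j$ for all $i<j$. This forces $k_i=a_i+\frac12$, which is impossible. With exactly one converter, some wavelength would be used on an odd number of links, although it must be used on all ten. Thus $z_P\ge2$.

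Put $\pi_h=\frac12-(1+2a_h)/W$. These six numbers are nonnegative and sum to 1. Choose $h$ with probability $\pi_h$. Use $a_i$ wavelengths for each $M_i$ and one more for $M_h$, selecting the lightpaths of each route uniformly at random. This is a $(W-2)$-packing without inner ends.

The expected number of unassigned lightpaths on route $e_{ij}$ is

$$1-\pi_i-\pi_j=\frac2W\,(1+a_i+a_j).$$

Every pair is therefore assigned with probability $1-2/W$, and $z_{W-2}=0$.

The unassigned lightpaths form two 5-cycles. Each of them can be served by the last two wavelengths with one converter, so $z_P=2$. Delete one of these two wavelengths at random. The result is a $(W-1)$-packing with two inner ends that leaves each pair unassigned with probability $1/W$. By (3), $z_{W-1}\le W/(W-1)$, and Lemma 1 gives equality. □

### 5.4 Discussion

Table 1 lists the worst-case shares for the spectrum size used in the computations of [13]. Pricing ten wavelengths at once lowers the share by less than five percentage points.

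| $r$ | 1 | 2 | 5 | 10 | 20 | 30 | 38 | 39 |
|---|---|---|---|---|---|---|---|---|
| share in % | 36.32 | 35.85 | 34.36 | 31.64 | 25.00 | 18.75 | 4.75 | 0 |

Table 1: Supremum of $c_P/|\mathcal P|$ over the instances with $z_r=0$, for $W=40$

The linear growth in Theorem 5 is of the right order. The Goldberg–Seymour theorem [3] states that a loopless multigraph with maximum degree $\Delta$ and fractional chromatic index $\chi'_f$ has an edge coloring with $\max\{\Delta+1,\lceil\chi'_f\rceil\}$ colors. On a single-fiber star with $z_P^*=0$, the two-link lightpaths thus split into $W+1$ matchings. Converting the lightpaths of one matching gives $z_P\le|L|/2$. For $W=3$ and $W\ge6$, the worst optimum on single-fiber stars with $z_r=0$ is therefore between $2\lfloor|L|/10\rfloor$ and $|L|/2$ for every $r\le W-2$.

## 6 Concluding Remarks

We have determined the exact worst-case share of converted lightpaths that path packing bounds with $r$ wavelengths per column can miss on networks with uniform spectra. It is $\rho(r,W)$ for $r\le W-2$ and zero for $r\ge W-1$. The integrality ratio is finite exactly in the latter range. These are worst-case statements, and they do not decide whether the gaps left open in the experiments of [13] are due to the bound or to the heuristics.

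Two questions remain. Our star instances do not settle whether the factor $2-2/W$ is attained for $W=4$ and $W=5$. Moreover, formulation (2) strengthens only the columns. It would be interesting to know the worst-case share when the master problem is lifted as well, for example by requiring that the covering constraints remain valid after conditioning on $r-1$ wavelengths.
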